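# Ridgelets and the Classification of Invisible Mutilations

Claude

*Autonomous unpublished manuscript*

Candès proved that cutting a compactly supported function of Sobolev smoothness $s$ along a hyperplane of $\mathbb R^d$ leaves its ridgelet coefficients in weak-$\ell_p$, $1/p=s/d+1/2$. We ask which other cuts have this property. We answer the question for ridgelets with a band-limited profile, for $s>d\ge2$, and for sets $E$ of locally finite perimeter. Multiplication by $1_E$ preserves the estimate exactly when $1_E$ is locally a finite signed sum of indicators of half-spaces. In the whole space this leaves three kinds of sets, up to affine maps: unions of parallel slabs, pinwheels with an odd number of hyperplanes, and the checkerboard of triangles. The threshold cannot be lowered, since a wedge preserves the estimate for every $s<d$.

**Key Words and Phrases.** Ridgelets, Sobolev spaces, sparsity, finite perimeter, rigidity, Sylvester–Gallai theorem. AMS subject classifications: 41A46, 42C40, 49Q15, 52C30.

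## 1 Introduction

### 1.1 Invisible cuts

Let $\alpha(F)$ be the sequence of ridgelet coefficients of $F$, and let $H=1_{(0,\infty)}$. Theorem 4.1 of Candès [4] states that if $E$ is a half-space and $g\in H^s$ is supported in a fixed compact set, then

$$\|\alpha(1_Eg)\|_{w\ell_p}\le C\|g\|_{H^s},\qquad 1/p=s/d+1/2. \tag{1.1}$$

This is the estimate that holds without any cut, and it gives $n$-term approximations at the rate $n^{-s/d}$.

Let $\Omega\subset\mathbb R^d$ be open and convex. We call $E$ *$s$-invisible in $\Omega$* if, for each compact $K\subset\Omega$, (1.1) holds for all $g\in H^s$ supported in $K$, with $C$ depending on $K$. Which sets are invisible?

### 1.2 Singularities that cross

A ball is not invisible for large $s$ [4, section 6.2]. One might guess that the boundary of an invisible set consists of hyperplanes that do not meet, since two crossing cuts produce a corner. However, three cuts can do what two cannot. The functions

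$$H(x_1)+H(x_2)-H(x_1+x_2)\qquad\text{and}\qquad\lfloor x_1+x_2\rfloor-\lfloor x_1\rfloor-\lfloor x_2\rfloor \tag{1.2}$$

take only the values $0$ and $1$. The first is the indicator of a pinwheel of three sectors, and the second is the indicator of a checkerboard of triangles. Both sets have corners, and by linearity both are invisible for every $s$.

We call $E$ a *signed sum of half-spaces in $\Omega$* if, on each convex open $\Omega'\Subset\Omega$,

$$1_E(x)=m+\sum_{i=1}^N H(n_i\cdot x-b_i)\quad\text{a.e.},$$

with $m\in\mathbb Z$ and unit vectors $n_i$. (Signs are absorbed by $-H(t)=H(-t)-1$.) Equivalently, there are distinct hyperplanes $P_i$, locally finite in $\Omega$ and with unit normals $n_i$, such that

$$D1_E=\sum_i n_i\,\mathcal H^{d-1}|_{P_i\cap\Omega}. \tag{1.3}$$

### 1.3 Earlier work

Direct estimates for straight singularities have been obtained for orthonormal ridgelets [4, 5], for other ridgelet frames [10], and for $\alpha$-curvelets [13]. We know of no converse. For piecewise smooth boundaries, obstructions can be read from the singularities of the Radon transform [12]. For rough boundaries, infinitely many singularities might cancel. Indeed, some planar sets have a Lipschitz Radon transform in every direction [2].

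The closest rigidity results concern superpositions of ReLU ridge functions against a finite measure. E and Wojtowytsch [6] showed that their singularities lie on countably many affine subspaces. McCarty [8], proving a conjecture from [11], showed that a piecewise linear function of this kind is a finite sum. These arguments use the finiteness of the measure. Nothing similar is available here: if the profiles in a ridgelet series had summable total variations, its sum would be continuous.

### 1.4 Achievements and overview

We work with the band-limited ridgelets of section 2. Let $E$ have locally finite perimeter, with no further regularity.

- If $E$ is $s$-invisible in $\Omega$ for one $s>d$, then it is a signed sum of half-spaces, and so it is invisible for all $s$ (Theorem 4.1). It is enough to know that, for some $p<2/3$, $\alpha(1_Eg)\in\ell_p$ for all $g\in C_0^\infty(\Omega)$.
- For $\Omega=\mathbb R^d$ and $s>d$, the invisible sets are unions of parallel slabs, odd pinwheels, and affine images of the checkerboard in (1.2) (Theorem 4.2).
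- A wedge is $s$-invisible for every $s<d$ (Proposition 4.4). So the thresholds $s=d$ and $p=2/3$ are sharp.

### 1.5 Methodology

The main step, in section 3, is planar. Regard one coordinate as time. At each instant the boundary of $E$ is a finite set of moving points, each carrying a sign. Reweighting the ridge series of $1_E$ gives a function whose increments measure the signed momentum of these points.

A bilinear estimate shows that momentum is absolutely continuous in time, and a second estimate shows that it is constant. This holds for almost every choice of the time axis. Comparing the choices shows that the points of each given velocity are conserved separately.

## 2 Ridgelets

Let $d\ge2$. We fix a real Schwartz function $\psi$ whose Fourier transform is supported in $1/2\le|\lambda|\le2$ and satisfies $\sum_{j\in\mathbb Z}|\hat\psi(2^{-j}\lambda)|^2=1$ for $\lambda\ne0$. Let $\Sigma_j\subset S^{d-1}$ be $c2^{-j}$-separated and $C2^{-j}$-dense. For a profile $\varphi$, write

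$$\varphi_{j,u,k}(x)=2^{j/2}\varphi(2^ju\cdot x-k).$$

As in [3, 4], $\alpha(F)$ is the sequence $\langle F,\psi_{j,u,k}\rangle$ with $j\ge0$, $u\in\Sigma_j$ and $k\in\mathbb Z$. Coarse-scale terms have no effect on sparsity, and we never use the frame bounds.

We say that $F$ has a *$p$-sparse ridge series* on a ball $B$ if

$$F(x)=\sum_\nu g_\nu(u_\nu\cdot x)\ \text{ a.e. on }B,\qquad\sum_\nu(\sigma_\nu\delta_\nu^{3/2})^p<\infty. \tag{2.1}$$

Here $|u_\nu|=1$, and $g_\nu$ is a real function that is Lipschitz with constant $\sigma_\nu>0$ and vanishes outside an interval of length $\delta_\nu>0$. The directions, widths and shapes are arbitrary. The $\nu$th term has $L_2(B)$ norm at most $C\sigma_\nu\delta_\nu^{3/2}$, so for $p\le1$ the series converges absolutely in $L_2(B)$ and almost everywhere.

**Lemma 2.1** *Let $0<p\le1$, and let $F\in L_2$ be real and compactly supported. If $\|\alpha(Fe^{i\eta\cdot x})\|_{\ell_p}$ grows at most polynomially in $\eta\in\mathbb R^d$, then $F$ has a $p$-sparse ridge series on every ball $B$.*

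**Proof.** Put $\alpha_{j,k}(u)=\langle F,\psi_{j,u,k}\rangle$ for every $u\in S^{d-1}$, and let $du$ be the uniform probability measure. We first show that

$$\sum_{j\ge0}2^{j(d-1)}\int\sum_k|\alpha_{j,k}(u)|^p\,du<\infty. \tag{2.2}$$

The sampling theorem provides a Schwartz function $\Theta$ with $\psi(t+y)=\sum_m\Theta(y+m)\psi(t-m)$. Let $u'\in\Sigma_j$ and $|u-u'|\le C2^{-j}$, and take $y=2^j(u-u')\cdot x$. After a smooth cutoff equal to $1$ on the support of $F$, expand $\Theta(y+m)$ in a Fourier series in $x$. For every $N$, this gives

$$|\alpha_{j,k}(u)|^p\le C_N\sum_{m,\eta}(1+|m|+|\eta|)^{-N}\,|\langle Fe^{i\eta\cdot x},\psi_{j,u',k+m}\rangle|^p,$$

with $\eta$ running over a fixed lattice. The caps around the points $u'$ cover the sphere and have measure $O(2^{-j(d-1)})$. This proves (2.2).

Next, let $F_j$ have Fourier transform $|\hat\psi(2^{-j}|\xi|)|^2\hat F(\xi)$, so that $F-\sum_{j\ge0}F_j$ is smooth. Let $\tilde\psi$ and $\Lambda$ have Fourier transforms $c_d|\lambda|^{d-1}\hat\psi$ and $c_d|\lambda|^{d-1}|\hat\psi|^2$. For the right constant $c_d$, polar coordinates and Poisson summation give $F_j(x)=\int R_j(u,x)\,du$, where

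$$R_j(u,x)=2^{j(d-1)}\sum_k\alpha_{j,k}(u)\tilde\psi_{j,u,k}(x)=2^{jd}\int F(y)\Lambda(2^ju\cdot(x-y))\,dy.$$

We have $|\Lambda^{(n)}|\le C2^n$. Replace $\Lambda$ by its Taylor polynomial of degree $C_02^j$, with $C_0$ large. For $x$ in the doubled ball $2B$, this changes $R_j$, and each of its $x$-derivatives, by an amount that is summable in $j$, uniformly in $u$.

By Carathéodory's theorem, there is a probability measure $\sum_i\beta_i\delta_{u_i}$ with $O(2^{j(d-1)})$ atoms that integrates all polynomials of degree $C_02^j$ on the sphere exactly. Its rotations do so too. Since $\sum_i\beta_i^p\le C2^{j(d-1)(1-p)}$, averaging shows that some rotation satisfies

$$\sum_{i,k}|2^{j(d-1)}\beta_i\alpha_{j,k}(u_i)|^p\le C2^{j(d-1)}\int\sum_k|\alpha_{j,k}(u)|^p\,du.$$

Thus, on $2B$, $F$ is a smooth function plus a series of ridgelets $\tilde\psi_{j,u,k}$ with coefficients in $\ell_p$.

Finally, cut $\tilde\psi$ by a smooth partition of unity subordinate to the intervals $(m-1,m+1)$. A ridgelet with coefficient $c$ splits into terms with $\sigma\delta^{3/2}\le C_N|c|(1+|m|)^{-N}$. On $B$, expand the smooth function in a rapidly convergent trigonometric series, and cut off the profile of each plane wave outside a fixed interval. This gives (2.1). ∎

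## 3 Ridge series in the plane

If $f=1_E$ has finite perimeter, then $Df=n\,\mathcal H^{d-1}|_J$, where $J$ is the reduced boundary and $n$ is the inner normal. We use the following slicing facts [1, Theorems 3.103, 3.107 and 3.108].

- An integrable function $U$ is in $BV$ if, for each coordinate direction, the variations of its restrictions to lines have a finite integral.
- In that case, for every direction $e$, the measures $D_eU$ and $|D_eU|$ are the integrals of the corresponding measures on the lines parallel to $e$. The same holds for their jump parts.
- On almost every such line, the restriction jumps exactly at the jump points of $U$, and its one-sided limits are the traces of $U$.

In particular, on almost every line $f$ is a step function, with finitely many jumps located exactly at the points of $J$.

**Theorem 3.1** *Let $E$ have finite perimeter in a disc $B\subset\mathbb R^2$. If $f=1_E$ has a $p$-sparse ridge series on $B$ for some $p<2/3$, then $E$ is a signed sum of half-planes in $B$.*

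Put $\epsilon_\nu=\sigma_\nu^{2/3}\delta_\nu$ and $q=3p/2<1$, so that $\sum\epsilon_\nu^q<\infty$. Since $|\cos\theta|^{-q}$ is integrable, almost every unit vector $e$ satisfies $\sum(\epsilon_\nu/|u_\nu\cdot e|)^q<\infty$, and hence

$$\sum_\nu\frac{\epsilon_\nu}{|u_\nu\cdot e|}<\infty. \tag{3.1}$$

Call $e$ *good* if (3.1) holds and if $n\cdot e$ and $n\cdot e^\perp$ are nonzero $\mathcal H^1$-a.e. on $J$. Almost every $e$ is good.

Fix a good $e$. Use coordinates $(x,t)$ along $e$ and $e^\perp$, and let $Q\subset B$ be an open square with sides parallel to these axes. Write $u_\nu=a_\nu(1,v_\nu)$, so that $|v_\nu|\le1/|a_\nu|$. The $\nu$th term of the series is

$$h_\nu(x,t)=g_\nu(a_\nu(x+v_\nu t)),$$

and it is supported in a strip $T_\nu$ of width $\delta_\nu$. Since $\|h_\nu\|_{L_1(Q)}\le C\epsilon_\nu^{3/2}$, (3.1) allows us to define

$$\Phi=\sum_\nu v_\nu h_\nu\in L_1(Q),\qquad\text{which satisfies}\qquad\partial_x\Phi=\partial_tf. \tag{3.2}$$

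Put $w=(n\cdot e^\perp)/(n\cdot e)$ on $J$. Then $\partial_x\Phi=w\,D_xf$. So, on almost every horizontal chord, $\Phi$ is a step function whose jumps are $w$ times those of $f$. We choose the representatives of $f$ and $\Phi$ that equal these step functions.

The first lemma controls $\Phi$ in the other direction.

**Lemma 3.2** *There is $G\in L_1(Q)$ with the following property. For almost every $x$, on each interval where $f(x,\cdot)$ is a.e. constant, $\Phi(x,\cdot)$ agrees a.e. with an absolutely continuous function whose derivative is bounded in modulus by $G(x,\cdot)$.*

**Proof.** Let $\Delta_\tau h(x,t)=(h(x,t+\tau)-h(x,t))/\tau$. Let $\chi_\nu^\tau$ be the indicator of $T_\nu\cup(T_\nu-(0,\tau))$, so that $|\Delta_\tau h_\nu|\le\sigma_\nu\chi_\nu^\tau$. Call $\nu$ *steep* if $\sigma_\nu>1$. The widths of the steep strips have a finite sum. Hence, at almost every point of $Q$, only finitely many steep indices have $\chi_\nu^\tau=1$.

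Consider such a point at which $\Delta_\tau f=0$. If some steep index has $\chi^\tau_\mu=1$ there, choose one with $\sigma_\mu$ largest. Subtracting $v_\mu\Delta_\tau f=0$ gives

$$\Delta_\tau\Phi=\sum_\nu(v_\nu-v_\mu)\Delta_\tau h_\nu.$$

If there is none, use (3.2) directly. In both cases,

$$|\Delta_\tau\Phi|\le G_\tau:=\sum_{\sigma_\nu\le1}|v_\nu|\sigma_\nu\chi_\nu^\tau+\sum_{\sigma_\mu>1}\ \sum_{\sigma_\nu\le\sigma_\mu}|v_\nu-v_\mu|\,\sigma_\nu\,\chi_\mu^\tau\chi_\nu^\tau. \tag{3.3}$$

A term of the first sum has integral at most $C\epsilon_\nu/|a_\nu|$ over $Q$. In the second sum, the factor $|v_\nu-v_\mu|$ cancels the Jacobian of the map $(x,t)\mapsto(x+v_\mu t,\,x+v_\nu t)$. Also $\sigma_\nu\le\sigma_\nu^{2/3}\sigma_\mu^{2/3}$. A term of the second sum therefore has integral at most

$$4\sigma_\nu\frac{\delta_\mu}{|a_\mu|}\frac{\delta_\nu}{|a_\nu|}\le4\,\frac{\epsilon_\mu}{|a_\mu|}\,\frac{\epsilon_\nu}{|a_\nu|}.$$

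These bounds are summable by (3.1) and do not depend on $\tau$. Each term converges in $L_1(Q)$ as $\tau\to0$, so $G_\tau\to G:=G_0$ in $L_1(Q)$. Along a subsequence, the convergence holds in $L_1$ of almost every vertical chord. Take such a chord and an interval on which $f$ is constant. For a test function $\zeta$ on that interval, (3.3) gives

$$\Big|\int\Phi\,\zeta'\,dt\Big|=\lim\Big|\int(\Delta_\tau\Phi)\,\zeta\,dt\Big|\le\int G|\zeta|\,dt.$$

This is the assertion. ∎

The second lemma rules out curvature.

**Lemma 3.3** *There is an absolutely continuous function $A(t)$ such that, on almost every vertical chord, $\Psi=\Phi-A(t)$ agrees a.e. with a step function whose jumps lie in $J$.*

**Proof.** Call $x$ *regular* if Lemma 3.2 applies to it, $G(x,\cdot)$ is integrable, and $f(x,\cdot)$ is a step function jumping exactly at $J$. Almost every $x$ is regular. Let $b(x,\cdot)\in L_1$ be the derivative of $\Phi(x,\cdot)$ between those jumps. It suffices to show that $b(x,\cdot)$ is the same for all regular $x$, for we may then take $A'=b$.

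For regular $x_1<x_2$, put $M(t)=\int_{x_1}^{x_2}f(x,t)\,dx$. By (3.2), $M'=\Phi(x_2,\cdot)-\Phi(x_1,\cdot)$. So $M$ is of class $W^{2,1}$ on each interval of a finite partition, and there

$$M''=b(x_2,\cdot)-b(x_1,\cdot). \tag{3.4}$$

Suppose that this is nonzero on a set of positive measure. For almost every $t$, we can subdivide $(x_1,x_2)$ so that each piece contains at most one jump of $f(\cdot,t)$, using points from a fixed countable dense set of regular points. The right-hand side of (3.4) is additive over the pieces.

After changing $x_1$ and $x_2$, we therefore find a set $K$ of positive measure, inside one interval of the partition, with two properties. First, $M''\ne0$ on $K$. Second, for all $t\in K$, the function $f(\cdot,t)$ has the same one of four forms on $(x_1,x_2)$: identically $0$, identically $1$, one upward jump, or one downward jump.

In the first two cases $M$ is constant on $K$, which forces $M''=0$ a.e. on $K$. So there is one jump. It lies at $x=\gamma(t)$, where $\gamma=x_2-M$ or $\gamma=x_1+M$. By Taylor's formula at the points where $\gamma'$ is differentiable, we may shrink $K$, keeping positive measure, so that

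$$\pm\big(\gamma(t')-\gamma(t)-\gamma'(t)(t'-t)\big)\ge c(t'-t)^2,\qquad t,t'\in K,$$

with a fixed sign and $c>0$.

It follows that, for every $v\in\mathbb R$ and every interval $I$,

$$|\{t\in K:\gamma(t)+vt\in I\}|\le2(|I|/c)^{1/2}. \tag{3.5}$$

Indeed, let $t_1<t_2<t_3$ belong to this set. For $i=1$ or $i=3$, the number $\pm(\gamma'(t_2)+v)(t_i-t_2)$ is nonnegative, and then $c(t_i-t_2)^2\le|I|$. So every point of the set is within $(|I|/c)^{1/2}$ of its infimum or its supremum.

For almost every small $r>0$, Fubini's theorem gives

$$\int_K|f(\gamma(t)+r,t)-f(\gamma(t)-r,t)|\,dt\le\sum_\nu\int_K|h_\nu(\gamma(t)+r,t)-h_\nu(\gamma(t)-r,t)|\,dt.$$

By (3.5), the $\nu$th term is at most $C\sigma_\nu\delta_\nu(\delta_\nu/|a_\nu|)^{1/2}=C\epsilon_\nu^{3/2}|a_\nu|^{-1/2}$. These bounds are summable, and each term tends to $0$ with $r$. But the left-hand side tends to $|K|>0$, a contradiction. ∎

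**Proof of Theorem 3.1.** We first find the jumps of $\Psi$ in an arbitrary direction. Put $U=\arctan\Psi$. On almost every horizontal or vertical chord, $U$ is a step function with jumps of size at most $\pi$, all lying in $J$. Hence $U\in BV(Q)$ and $|DU|\le C\mathcal H^1|_J$. In particular, $DU$ consists only of its jump part [1, Proposition 3.92].

Let $U^+$ and $U^-$ be the traces of $U$ on $J$, with $U^+$ on the side of $E$. The horizontal chords show that

$$\tan U^+-\tan U^-=w\qquad\mathcal H^1\text{-a.e. on }J\cap Q.$$

Slicing again, we conclude that on almost every chord in any given direction, $\Psi$ is a step function whose jumps are $w$ times those of $f$.

Now we vary $e=(\cos\theta,\sin\theta)$. Let $B_0$ be any disc so small that all its circumscribed squares lie in $B$. For $z\in J$, let $\phi(z)\in[0,\pi)$ be the polar angle of $\pm n(z)$, so that $w=\tan(\phi-\theta)$.

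Consider rectangles $R\subset B_0$ with sides parallel to two fixed axes. For almost every $R$, the jumps of $\Psi$ around $\partial R$ add up to zero; by Fubini's theorem, no jump occurs at a corner. Thus

$$\sum_{z\in J\cap\partial R}\kappa(z)\tan(\phi(z)-\theta)=0, \tag{3.6}$$

where $\kappa(z)=\pm1$ is the jump of $f$ as $\partial R$ is traversed.

The sum is finite, and neither $\kappa$ nor $\phi$ depends on $\theta$. Fix a countably infinite set of good directions. For almost every $R$, (3.6) holds for all of them. The left-hand side is a rational function of $e^{2i\theta}$, so it vanishes identically, and so do its residues. Consequently

$$\sum_{z\in J\cap\partial R}\kappa(z)\,m(\phi(z))=0$$

for every bounded Borel function $m$.

This says that the vector measure $m(\phi)Df$ has zero circulation around almost every rectangle. Integrate it from a fixed corner to the opposite one, along either pair of sides. The two paths give the same function, and its gradient is $m(\phi)Df$. The measure is therefore curl-free near each point of $B$, that is,

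$$\int_J m(\phi)\,n^\perp\cdot\nabla\zeta\,d\mathcal H^1=0,\qquad\zeta\in C_0^\infty(B). \tag{3.7}$$

Write $n=\iota(\cos\phi,\sin\phi)$ with $\iota=\pm1$, and disintegrate $\mathcal H^1|_J$ into measures $\rho_\phi$ according to the value of $\phi$. Since $m$ is arbitrary, (3.7) shows that almost every $\iota\rho_\phi$ has zero derivative in the direction $(-\sin\phi,\cos\phi)$. It is thus a signed superposition of length measures on the chords of $B$ in that direction.

The measure $\rho_\phi$ is carried by the points of $J$ with angle $\phi$. So almost every chord in the superposition lies in $J$ up to a null set, and $n$ is a.e. constant along it. Chords with this property have finite total length. They are therefore countable and locally finite in $B$, and they carry $\mathcal H^1|_J$. This is (1.3). ∎

## 4 Main result

**Theorem 4.1** *Let $\Omega\subset\mathbb R^d$ be open and convex, and let $E$ have locally finite perimeter in $\Omega$. For the ridgelets of section 2, the following are equivalent.*

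*(a) $E$ is $s$-invisible in $\Omega$ for some $s>d$.*

*(b) There is $p<2/3$ such that $\alpha(1_Eg)\in\ell_p$ for every $g\in C_0^\infty(\Omega)$.*

*(c) Each point of $\Omega$ lies in an open ball on which $1_E$ has a $p$-sparse ridge series for some $p<2/3$.*

*(d) $E$ is a signed sum of half-spaces in $\Omega$.*

*(e) $E$ is $s$-invisible in $\Omega$ for every $s>0$.*

**Proof.** Clearly (e) implies (a). Since $s>d$ corresponds to $p<2/3$ in (1.1), (a) implies (b). Applying (1.1) to finitely many half-spaces shows that (d) implies (e); see also the remark after Proposition 4.4.

Assume (b), and fix a real $\chi\in C_0^\infty(\Omega)$ equal to $1$ on a ball. By the closed graph theorem, $\|\alpha(1_E\chi g)\|_{\ell_p}\le C\|g\|_{C^N}$ for some $N$. Lemma 2.1, applied to $F=\chi1_E$, gives (c).

Assume (c), and let $B\Subset\Omega$ be one of its balls. It suffices to prove (1.3) in $B$. Indeed, the intersection of a hyperplane with $\Omega$ is connected, so these local descriptions fit together. For $d=2$, this is Theorem 3.1.

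For $d\ge3$, let $\Pi$ be a two-dimensional subspace, with orthogonal projection $\mathrm{pr}$. Let $f_y$ be the restriction of $f=1_E$ to $B\cap(y+\Pi)$, for $y\in\Pi^\perp$. Restriction multiplies $\sigma_\nu\delta_\nu^{3/2}$ by $|\mathrm{pr}\,u_\nu|^{-1/2}$, and the mean of $|\mathrm{pr}\,u|^{-p/2}$ over $\Pi$ is finite. So, for almost every $\Pi$ and $y$, the function $f_y$ has a $p$-sparse ridge series.

By mollification and Fubini's theorem, almost every $f_y$ has finite perimeter, and

$$\mathrm{pr}\,Df=\int Df_y\,dy,\qquad|\mathrm{pr}\,Df|=\int|Df_y|\,dy.$$

The second identity holds because the measures $Df_y$ live on disjoint planes. Thus, for almost every $y$, $|Df_y|$ is carried by $J$, and the normal of the slice is $\mathrm{pr}\,n/|\mathrm{pr}\,n|$.

Apply Theorem 3.1 to the slices. For $|\mathrm{pr}\,Df|$-almost every $z$, consider the chord of $B$ through $z$ in the direction $\Pi\cap n(z)^\perp$. Almost every point $z'$ of this chord belongs to $J$ and satisfies $n(z')\ne-n(z)$.

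For fixed $z$ and random $\Pi$, we have $\mathrm{pr}\,n(z)\ne0$ almost surely, and the direction of the chord is uniformly distributed in $n(z)^\perp$. Now use Fubini's theorem and polar coordinates. For $\mathcal H^{d-1}$-almost every $z\in J$, almost every point $z'$ of $B\cap(z+n(z)^\perp)$ belongs to $J$ and satisfies $n(z')\ne-n(z)$.

At almost every point where $J$ meets a hyperplane, their normals agree up to sign. Hence $n(z')=n(z)$. The hyperplanes obtained in this way have finite total area in $B$, so they are locally finite. This proves (d). ∎

### 4.1 The list of invisible sets

**Theorem 4.2** *Let $s>d$, and let $E\subset\mathbb R^d$ have locally finite perimeter. Then $E$ is $s$-invisible in $\mathbb R^d$ if and only if, up to a null set and an invertible affine map, it is one of the following:*

1. *$\{x_1\in A\}$, where $A$ is a locally finite union of intervals;*
2. *$\{\ell_1\ell_2\cdots\ell_m>0\}$, where $m\ge3$ is odd and the $\ell_i$ are pairwise independent linear forms in $x_1,x_2$;*
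3. *$\{\lfloor x_1+x_2\rfloor-\lfloor x_1\rfloor-\lfloor x_2\rfloor=1\}$.*

In particular, no bounded set of positive measure and finite perimeter is invisible in $\mathbb R^d$ when $s>d$.

The proof needs a Sylvester–Gallai theorem for infinite arrangements. We use Euler's formula, following Melchior's proof of the finite theorem [9].

**Lemma 4.3** *Consider a locally finite family of lines in $\mathbb R^2$ in which every point lying on two lines lies on a third. Then the lines are all parallel, or they are all concurrent, or the family is an affine image of the grid formed by the lines $x_1=k$, $x_2=k$ and $x_1+x_2=k$, $k\in\mathbb Z$.*

**Proof.** Take a triangle bounded by three lines of the family. The family cuts it into $\mathsf f$ convex cells with $\mathsf e$ edges. Suppose there are $\mathsf i$ interior vertices and $\mathsf b$ vertices on the open sides, and let $D$ be the sum of the degrees of the three corners. Interior vertices have degree at least $6$, and side vertices have degree at least $4$. Hence

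$$(\mathsf i+\mathsf b+3)-\mathsf e+\mathsf f=1,\qquad3\mathsf f\le2\mathsf e-(\mathsf b+3),\qquad2\mathsf e\ge6\mathsf i+4\mathsf b+D.$$

The first two relations give $\mathsf e\le3\mathsf i+2\mathsf b+3$, and the third then gives $D\le6$. So no line of the family enters such a triangle through a corner.

Let $z$ be a vertex, and let $L$ be a line of the family missing $z$. At most two lines through $z$ can meet $L$, since the middle one of three would enter a triangle through its corner $z$. So exactly three lines pass through $z$, and one of them is parallel to $L$.

If the family is neither parallel nor concurrent, it follows that there are exactly three directions and that all three occur at each vertex. In affine coordinates centered at a vertex, the lines are given by $x_1\in X$, $x_2\in Y$ and $x_1+x_2\in Z$. These sets contain $0$ and satisfy

$$X+Y\subset Z,\qquad Z-X\subset Y,\qquad Z-Y\subset X.$$

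So $X=Y=Z$ is a nonzero discrete subgroup of $\mathbb R$. ∎

**Proof of Theorem 4.2.** By Theorem 4.1, we must list the sets satisfying (1.3) in $\mathbb R^d$. Write $P_i=\{\ell_i=0\}$ with $\ell_i$ affine. If two of these hyperplanes meet, a third contains their intersection. Otherwise $1_E$ would take three values near a generic point of that intersection.

Choose a plane on which every linearly independent set of at most three of the functions $1,\ell_1,\ell_2,\dots$ remains independent. A generic plane will do, since only countably many nonzero determinants must not vanish. The traces of the $P_i$ on this plane are distinct lines, and they satisfy the hypothesis of Lemma 4.3.

Linear relations among triples lift from the plane to $\mathbb R^d$. So, in each of the three cases of the lemma, all the $\ell_i$ lie in the span of $1$ and at most two of them. The arrangement is therefore a cylinder over its trace.

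Since $1_E$ changes value across every $P_i$, the arrangement determines $E$ up to complement. Parallel hyperplanes give case 1. The grid gives case 3, whose complement is its image under $x\mapsto-x$.

A pencil of $m\ge3$ hyperplanes gives $\{\ell_1\cdots\ell_m>0\}$, after adjusting a sign. Its inner normal is the same on both halves of $P_1$ exactly when $\ell_2\cdots\ell_m$ is an even function, that is, when $m$ is odd. The same holds for each $P_i$. This gives case 2, and shows that those sets satisfy (1.3). The sets in cases 1 and 3 clearly do. ∎

### 4.2 Optimality

The wedge $V=\{x_1>0,\ x_2>0\}$ is not a signed sum of half-spaces, so it is not invisible for $s>d$. It does, however, reach the threshold.

**Proposition 4.4** *The wedge $V$ is $s$-invisible in $\mathbb R^d$ for every $0<s<d$. In particular, $\alpha(1_Vg)\in\ell_p$ for all $p>2/3$ and $g\in C_0^\infty$.*

**Proof.** Write $\langle y\rangle=(1+|y|^2)^{1/2}$. Fix a ball $K$ and a number $0<r<1$, and put $1/p=r+1/2$ and $N=d+1$. We claim that, for $R\ge1$ and smooth $g$ supported in $K$,

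$$\|\alpha(1_Vg)\|_{\ell_p}\le CR^{dr}\|g\|_{(R)},\qquad\|g\|_{(R)}:=\|\langle\xi/R\rangle^{2N+1}\hat g\|_2. \tag{4.1}$$

Choose $r/2<a<\min(r,1/2)$. With $\xi=(\xi_1,\xi_2,\xi'')$, set

$$\omega(\xi)=\langle\xi_1/R\rangle^a\langle\xi_2/R\rangle^a\langle\xi''/R\rangle^N.$$

Multiplication by $H$ is bounded on $H^a(\mathbb R)$ for $a<1/2$ [14]. Rescaling this fact and applying it in $x_1$ and then in $x_2$ gives $\|\omega\,\widehat{1_Vg}\|_2\le C\|\omega\hat g\|_2$.

Next, let $\varphi$ be a Schwartz profile with spectrum in $1/2\le|\lambda|\le2$, and let $F$ be supported in $K$. Then

$$\sum_{j,u,k}\omega(2^ju)^2|\langle F,\varphi_{j,u,k}\rangle|^2\le C\|\omega\hat F\|_2^2. \tag{4.2}$$

Indeed, by Parseval's formula, the sum over $k$ of $|\langle F,\varphi_{j,u,k}\rangle|^2$ is at most $C\int|\hat F(\lambda u)|^2d\lambda$, taken over $2^{j-1}\le|\lambda|\le2^{j+1}$. These segments have bounded total length in every unit ball. The support condition gives $|\hat F|^2\le C_L|\hat F|^2*\langle\cdot\rangle^{-L}$ for every $L$. Finally, $\omega(\xi)\le C\omega(\xi')\langle\xi-\xi'\rangle^{N+1}$. Together these facts prove (4.2).

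To control $k$, let $\varphi^\#$ be the Schwartz primitive of $\varphi$. Then

$$k\varphi_{j,u,k}=(x\cdot\nabla)\varphi^\#_{j,u,k}-(t\varphi)_{j,u,k}.$$

The vector field $x$ is tangent to $\partial V$, so integration by parts produces no boundary term. With $\mathcal Eg=\operatorname{div}(xg)$, repeating this $N$ times gives

$$k^N\langle1_Vg,\psi_{j,u,k}\rangle=\sum_{i=0}^N\langle1_V\mathcal E^ig,\varphi^i_{j,u,k}\rangle$$

for fixed profiles $\varphi^i$ of the same type. We also have $\|\omega\,\widehat{\mathcal E^ig}\|_2\le CR^i\|g\|_{(R)}$. So, with the weights $\mu_{j,u,k}=\langle k/R\rangle^N\omega(2^ju)$, (4.2) gives

$$\|\mu\,\alpha(1_Vg)\|_{\ell_2}\le C\|g\|_{(R)}.$$

By Hölder's inequality, (4.1) will follow from $\sum\mu^{-1/r}\le CR^d$. The sum over $k$ contributes $CR$. Since the points $2^ju$ are separated and $a/r<1$,

$$\sum_{u\in\Sigma_j}\omega(2^ju)^{-1/r}\le C\int_{|\xi|=2^j}\omega^{-1/r}\,dS\le C\begin{cases}2^{j(d-1)},&2^j\le R,\\ R^{d-1}(2^j/R)^{1-2a/r},&2^j>R.\end{cases}$$

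Since $2a>r$, the sum over $j$ is $O(R^{d-1})$. This proves (4.1).

Now let $g\in H^s$ have norm $1$ and be supported in a fixed compact subset of the interior of $K$. Write $g=\sum_{i\ge0}\chi g_i$, where the $g_i$ are its Littlewood–Paley pieces and $\chi$ is a cutoff supported in $K$. Then $\|\chi g_i\|_{(2^i)}\le C2^{-is}$.

Choose $0<r_0<s/d<r_1<1$, and put $1/p_l=r_l+1/2$ and $n=2^{Id}$. By (4.1), the terms with $i\le I$ contribute a sequence of $\ell_{p_1}$ norm at most $Cn^{r_1-s/d}$. The terms with $i>I$ contribute a sequence of $\ell_{p_0}$ norm at most $Cn^{r_0-s/d}$. So the $2n$th largest entry of $\alpha(1_Vg)$ is at most $Cn^{-s/d-1/2}$, which is (1.1). ∎

**Remark.** For the half-space $\{x_1>0\}$, include $\xi_2$ in $\xi''$ and take $N$ large. The exponent $1-2a/r$ becomes $-a/r$, and the argument works for all $r>0$. A rigid motion only rotates the nets and shifts the lattices of $k$. This recovers Candès's estimate (1.1) in our normalization, for supports of any size.

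## 5 Discussion

### 5.1 Bounded domains

Theorem 4.1 holds in every convex domain, but the list in Theorem 4.2 depends on following the hyperplanes to infinity. Locally there are more examples.

In the region $4x_1^3>27x_2^2$, let $t_1<t_2<t_3$ be the roots of $t^3-x_1t+x_2=0$. Their level curves are straight, and their sum is zero. So, for every $N>0$,

$$2+\lfloor Nt_1\rfloor+\lfloor Nt_2\rfloor+\lfloor Nt_3\rfloor$$

is almost everywhere the indicator of a set. This set is invisible for all $s$ in every convex open part of the region, and no two of its boundary lines are parallel. The pattern is one of the triangular nets of Graf and Sauer [7].

### 5.2 Limitations

Our arguments do not decide the endpoint cases $s=d$ and $p=2/3$. The band-limited profile is used to pass between coefficients and series; the implication from (c) to (d) in Theorem 4.1 does not depend on it.

The perimeter hypothesis cannot simply be deleted from that theorem. The set where $x_1\in\bigcup_{m\ge1}(4^{-m},2\cdot4^{-m})$ satisfies (c) for every $p>0$, as a Whitney partition of unity on each interval shows, but its hyperplanes accumulate. We do not know whether every measurable set satisfying (c) is built, in a suitable limiting sense, from whole hyperplanes.
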